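# Optimal One Pass Bounds for Averaged Stochastic Gradient Methods, with and without a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one pass learning algorithm should use its samples as efficiently as the batch solution and should forget its starting point quickly. For the stochastic linear equation $A\theta=b$ with noise covariance $S$, Xu (2011) bounded the error of averaged stochastic gradient descent by the optimal term $\mathrm{tr}(A^{-1}S)/t$ plus two terms that grow as $A$ becomes ill conditioned. Accelerated methods improve these terms, but their known bounds have a leading constant larger than one or depend on the condition number. We give an averaged method whose error after $t$ samples is at most
$$\frac{\mathrm{tr}(A^{-1}S)}{t+1}+\frac{8L\|\theta_0-\theta^*\|^2}{9(t+1)^2}$$
for every $0<A\le LI$. The method uses the horizon $t$, and we show that this is unavoidable. If one algorithm must have leading constant $1+\epsilon$ at all times $t\le T$, then the best coefficient of $L\|\theta_0-\theta^*\|^2/t^2$ is of order $\log^2(1+\min(T,1/\epsilon))$. The lower bound covers all adaptive randomized algorithms. A horizon-free method that stores logarithmically many vectors attains it.

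## 1 Introduction

Close to its solution, a smooth learning problem behaves like a linear equation $A\theta=b$ with a symmetric positive definite matrix $A$. A stochastic gradient method sees this equation only through noisy residuals. At step $j$ it chooses a point $x_j$ and receives
$$g_j=Ax_j-b+\xi_j,\tag{1}$$
where $\xi_j$ is a martingale difference with $E(\xi_j\xi_j^\top)\le S$. Let $\theta^*=A^{-1}b$, let $\theta_0$ be the starting point, and put
$$\Delta_0=\theta_0-\theta^*,\qquad \sigma^2=\mathrm{tr}(A^{-1}S).$$
The error of an estimate $\hat\theta$ is $E\|\hat\theta-\theta^*\|_A^2$, where $\|x\|_A^2=x^\top Ax$. The batch solution from $t$ samples has error at most $\sigma^2/t$, with equality when the covariance is $S$.

Polyak and Juditsky (1992) proved that averaged stochastic gradient descent (ASGD) matches this error asymptotically. Xu (2011, Theorem 1) gave a finite sample version. Let $\lambda_0$ be the smallest eigenvalue of $A$, let $A\le LI$, and use the learning rate $\gamma_j=\gamma_0(1+a\gamma_0j)^{-c}$ with $\gamma_0=1/L$ and $(2c-1)a<\lambda_0$. Then
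$$E\|\bar\theta_t-\theta^*\|_A^2\le\frac{\sigma^2}{t}+\frac{(2c_0+c_0^2)(1+a\gamma_0t)^{c-1}}{c}\,\frac{\sigma^2}{t}+\frac{(1+c_0)^2L^2\|\Delta_0\|_{A^{-1}}^2}{t^2},\tag{2}$$
where $c_0=ac(1+ac\gamma_0)/(\lambda_0-\max(0,2c-1)a)$.

A constant learning rate removes the middle term. The last term can then also be replaced by a multiple of $L\|\Delta_0\|^2/t$ (Bach and Moulines, 2013). No learning rate in $[0,1/L]$ does better uniformly in $A$: without noise and with $A=L/(2t)$, the error of ASGD is at least $L\|\Delta_0\|^2/(8t)$.

Momentum overcomes this barrier. The result closest to ours is by Dieuleveut, Flammarion and Bach (2017, Corollary 1 of the arXiv version). In dimension $d$ and for $S\le\tau^2A$, their averaged accelerated method has error at most
$$\frac{16\tau^2d}{t+1}+\frac{72L\|\Delta_0\|^2}{(t+1)^2}.\tag{3}$$
Both rates are optimal, but the leading constant one of (2) is lost.

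Suvorikova et al. (2026) recover this constant for large $t$. For Nesterov's method tuned to $\lambda_0$, they bound the relative variance of the average in each eigendirection by $1+30\sqrt\kappa/t$, where $\kappa=L/\lambda_0$. For the harder case of state dependent noise, there are accelerated bounds up to constant factors (Jain et al., 2018; Varre and Flammarion, 2022; Jiang and Pananjady, 2026). There are also bounds with leading constant one and remainders that depend on conditioning (Li et al., 2022). To our knowledge, no earlier bound combines leading constant one with the term $O(L\|\Delta_0\|^2/t^2)$ uniformly in $A$.

In this paper we determine when that combination is possible.

- If $t$ is known in advance, it is possible. The resulting bound improves on (2) and (3) for every problem and every $t$.
- If the bound must hold at all times, leading constant $1+\epsilon$ costs a factor $\log^2(1+\min(t,1/\epsilon))$ in the second term. We prove matching upper and lower bounds for all $\epsilon\in[0,1]$.

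Costs of an unknown horizon have been found before for last iterates, for example by Kornowski and Shamir (2026). Our lower bound places no restriction on the queries or on the estimate.

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\|\cdot\|_F$ for the Frobenius norm. We set
$$\Lambda(t,\epsilon)=\ln(1+\min(t,1/\epsilon)),$$
with $1/0=\infty$.

Section 2 treats a known horizon and Section 3 an unknown one. Section 4 gives the lower bounds, Section 5 discusses implementation, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Stochastic Linear Equation

An *algorithm* is given $\theta_0$ and $L$. It chooses each query $x_j$ in (1) as a measurable function of $g_1,\dots,g_{j-1}$ and a random seed. It chooses the estimate $\hat\theta_t$ in the same way from $g_1,\dots,g_t$. For $\Gamma,B>0$, we say that it has the *guarantee $(\Gamma,B)$ at time $t$* if
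$$E\|\hat\theta_t-\theta^*\|_A^2\le\Gamma\,\frac{\sigma^2}{t}+B\,\frac{L\|\Delta_0\|^2}{t^2}\tag{4}$$
in every dimension, for all $0<A\le LI$, all $b$, and all noise as in (1).

Fix the horizon $t$. Put $v_0=z_0=0$. For $j=1,\dots,t$, query $x_j=\theta_{j-1}$ and set
$$v_j=v_{j-1}-\frac{4g_j}{L\,(2(t-j)+3)},\qquad z_j=z_{j-1}+v_j,\qquad \theta_j=\theta_0+(2(t-j)+1)\,z_j.\tag{5}$$
The estimate is the plain average $\bar\theta_t=\frac1{t+1}\sum_{j=0}^t\theta_j$.

**Theorem 1.** *For every $t\ge1$ and $0<A\le LI$, the average of the iterates (5) satisfies*
$$E\|\bar\theta_t-\theta^*\|_A^2\le\frac{\mathrm{tr}(A^{-1}S)}{t+1}+\frac{8L\|\theta_0-\theta^*\|^2}{9(t+1)^2}.$$

Since $L\|\Delta_0\|^2\le L^2\|\Delta_0\|_{A^{-1}}^2$, this bound is below (2) for all choices of $a$ and $c$. The middle term of (2) is gone, and the last term is reduced by a factor that can be as large as $\kappa$. Neither the method nor the bound involves $\lambda_0$. Since $\sigma^2\le\tau^2d$, the constants $16$ and $72$ in (3) become $1$ and $8/9$.

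The recursion applies a Chebyshev residual polynomial of degree $k$ to the $k$-th sample from the end. These polynomials are classical for noiseless equations (Brakhage, 1987; Nemirovsky, 1992). We apply all of them in one pass by running their recurrence backwards. This is the device of Clenshaw (1955), and it is related to the time reversal of Kim et al. (2023). The main point of the proof is that the resulting weights never amplify the noise.

When $\lambda_0$ is known, ordinary restarting removes the initial error at an exponential rate.

**Corollary 2.** *Run (5) $r$ times with horizon $\lfloor2\sqrt\kappa\rfloor$ and then once with horizon $t$, starting each run from the previous average. The final average satisfies*
$$E\|\bar\theta-\theta^*\|_A^2\le\frac{\sigma^2}{t+1}\left(1+\frac{4\sqrt\kappa}{7(t+1)}\right)+\frac{\kappa\,(2/9)^r}{(t+1)^2}\|\Delta_0\|_A^2 .$$

*Proof.* Theorem 1 also holds for a starting point determined by earlier noise, with $E\|\Delta_0\|^2$ on the right (see Lemma 7). Let $e_i$ be the error after $i$ short runs. Since $L\|x\|^2\le\kappa\|x\|_A^2$, we have $e_{i+1}\le\sigma^2/(2\sqrt\kappa)+\frac29e_i$. Hence $e_r\le9\sigma^2/(14\sqrt\kappa)+(2/9)^re_0$. Apply Theorem 1 once more. ∎

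## 3 Unknown Horizon

The bound (2) holds at all times along one run, whereas (5) is tuned to a single time. We now construct a method that can be stopped at any time. It works in epochs, and every epoch starts afresh from $\theta_0$.

An epoch has a length $n$ and an integer parameter $m$ with $1\le m\le\log_2n$. It keeps $m+1$ velocities with different damping, as in the aggregated momentum of Lucas et al. (2019). The parameters are
$$\beta_0=1,\quad f_0=\tfrac12,\qquad \beta_\ell=1-\frac{2^\ell}{n},\quad f_\ell=\frac1{2m}\quad(1\le\ell\le m),\qquad s=2^{14}m .$$
Count $j$ from the start of the epoch. Put $v_0^\ell=0$ and $\alpha_j=(j/(j+1))^s$. Query $x_j=\theta_{j-1}$ and set
$$v_j^\ell=\alpha_j\Big(\beta_\ell v_{j-1}^\ell-\frac{g_j}{4L}\Big),\qquad \theta_j=\theta_0+\alpha_j(\theta_{j-1}-\theta_0)+\sum_{\ell=0}^mf_\ell v_j^\ell .\tag{6}$$
The damped velocities limit the amplification of noise at $m$ different scales of curvature. The factors $\alpha_j$ reduce the weight of the early samples by enough to offset the remaining amplification.

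Given $\epsilon\in[0,1]$, let $q=1+\lceil\log_2(1/\epsilon)\rceil$, with $q=\infty$ if $\epsilon=0$. Epoch $i$ uses
$$n_1=2,\qquad n_{i+1}=n_i\min(n_i,2^q),\qquad m_i=\min(\log_2n_i,\,16q).$$
After $t$ samples in total, call an epoch *kept* if it has begun and $n_i\ge\epsilon t/8$. Let $t'$ be the number of steps made in kept epochs, and let $M$ be the sum of their $m_i$. The estimate is
$$\hat\theta_t=\theta_0+\frac1{t'+456M}\sum_{\text{steps of kept epochs}}(\theta_j-\theta_0).\tag{7}$$

**Theorem 3.** *There is an absolute constant $C_1$ such that, for every $\epsilon\in[0,1]$, every $0<A\le LI$ and all $t\ge1$, the estimate (7) satisfies*
$$E\|\hat\theta_t-\theta^*\|_A^2\le(1+\epsilon)\frac{\mathrm{tr}(A^{-1}S)}{t}+C_1\Lambda(t,\epsilon)^2\,\frac{L\|\theta_0-\theta^*\|^2}{t^2}.$$

For $\epsilon=0$ the leading constant is exactly one at all times, and the second term is $O(L\|\Delta_0\|^2\log^2t/t^2)$. For fixed $\epsilon>0$ the second term is $O(t^{-2})$.

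## 4 Lower Bounds

All results of this section hold even if (4) is required only for independent Gaussian noise. They use the fact that (4) must hold in every dimension.

For a single time, the two obstructions are classical. One is the Chebyshev bound of Nemirovsky (1992), and the other is the Bayes risk for a Gaussian mean. We include a proof for our model.

**Proposition 4.** *If an algorithm has the guarantee $(\Gamma,B)$ at time $t$, then $B\ge t^2/(2t+1)^2$ and $\sqrt\Gamma\ge1-\sqrt B/t$.*

Thus the first term of Theorem 1 is optimal up to a factor $1+O(1/t)$ among guarantees with bounded $B$. The second term is optimal up to a factor $32/9$.

A new obstruction appears when one run has to serve many times.

**Theorem 5.** *There is an absolute constant $c_1>0$ with the following property. Suppose that an algorithm has the guarantee $(1+\epsilon_t,B)$ at every time $t\le T$, where $\epsilon_t\ge0$ and $\frac1T\sum_{t\le T}\epsilon_t\le\epsilon\le1$. Then*
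$$B\ge c_1\Lambda(T,\epsilon)^2 .$$

**Corollary 6.** *Let $B^*(T,\epsilon)$ be the infimum of those $B$ for which some algorithm has the guarantee $(1+\epsilon,B)$ at all times $t\le T$. For all $T\ge1$ and $\epsilon\in[0,1]$,*
$$c_1\Lambda(T,\epsilon)^2\le B^*(T,\epsilon)\le C_1\Lambda(T,\epsilon)^2 .$$
*Moreover, no algorithm has guarantees $(1+\epsilon_t,B)$ at all times with $B$ fixed and $\epsilon_t\to0$.*

*Proof.* The first claim combines Theorems 3 and 5. For the second we may assume $\epsilon_t\ge0$. The averages of $\epsilon_t$ tend to zero, so the bound of Theorem 5 tends to infinity with $T$. ∎

The recursion behind (3) does not use the horizon. Hence no sharper analysis of it can give (4) with $\Gamma=1+o(1)$ and bounded $B$.

The proof of Theorem 5 has three steps.

1. A random rotation reduces any algorithm to a linear one. This follows the idea of the block Krylov reduction of Chewi et al. (2023).
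2. Causality makes the feedback matrix of a linear method nilpotent. This gives an exact trace identity (Lemma 11), which plays the role that Bode's sensitivity integral plays for time invariant systems.
3. A leading constant near one forces the sample weights to approximate the matrix of prefix sums. The singular values of that matrix produce the logarithm, as they do in private continual counting (Henzinger et al., 2023).

## 5 Implementation

Besides $\theta_0$, recursion (5) stores $v_j$, $z_j$ and a running sum. It uses one gradient and $O(d)$ further operations per sample, as ASGD does.

Recursion (6) stores $m+1$ velocities, and (7) needs one running sum for each kept epoch. An epoch that is no longer kept is never needed again. The proof of Theorem 3 shows that $M=O(\Lambda(t,\epsilon))$. So the memory and the work per sample are $O(d\,\Lambda(t,\epsilon))$. The constants in (6) and (7) were chosen to keep the proof short, and they are too large for practical use. We report no experiments.

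## 6 Conclusion

For the stochastic linear equation, the error of the batch solution and the accelerated decay of the initial error can be obtained together, with no dependence on the condition number. With a known horizon, a simple averaged recursion does this. Without one, the price is a squared logarithm, and no algorithm avoids it.

The best coefficient $B$ for $\Gamma=1$ and a known large horizon lies between $1/4$ and $8/9$, and we have not determined it. Our results concern the noise model of Theorem 1 of Xu (2011). They do not cover the state dependent noise or the non-quadratic losses studied later in that paper.

## Appendix A. Proofs

Multiplying $A$, $b$, $\xi_j$ and $L$ by a common factor multiplies both sides of (4) by that factor. We may therefore normalize $L$ as convenient.

For the upper bounds we work in an orthonormal eigenbasis of $A$, one coordinate at a time. In a coordinate with eigenvalue $\lambda$, put $y_j=-\lambda\Delta_0-\xi_j$. Then $g_j=\lambda(x_j-\theta_0)-y_j$. The first lemma is the usual bias and variance decomposition.

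**Lemma 7.** *Suppose that in each coordinate $\lambda(\hat\theta-\theta_0)=\sum_ju_j(\lambda)y_j$ with deterministic weights. Let $p=1-\sum_ju_j$. Then*
$$E\|\hat\theta-\theta^*\|_A^2\le\sigma^2\sup_{0<\lambda\le L}\sum_ju_j(\lambda)^2+E\|\Delta_0\|^2\sup_{0<\lambda\le L}\lambda p(\lambda)^2 .$$
*Here $\Delta_0$ may depend on noise that precedes $\xi_1$.*

*Proof.* In each coordinate, $\hat\theta-\theta^*=p\Delta_0-\lambda^{-1}\sum_ju_j\xi_j$. The terms are orthogonal in $L^2$. Multiply the second moment by $\lambda$ and sum over the coordinates. ∎

**Proof of Theorem 1.** Let $L=1$ and $n=t+1\ge2$. Write $\lambda=\sin^2\psi$ with $0<\psi\le\pi/2$, and define
$$r_k=\frac{\sin((2k+1)\psi)}{(2k+1)\sin\psi},\qquad Q_k=(2k+1)(1-r_k).$$
Then $Q_{-1}=Q_0=0$. Since $2-4\lambda=2\cos2\psi$,
$$Q_{k+1}-(2-4\lambda)Q_k+Q_{k-1}=4\lambda(2k+1).$$
With $z_{-1}=0$, recursion (5) reads
$$z_j-(2-4\lambda)z_{j-1}+z_{j-2}=\frac{4y_j}{2(n-j)+1}.$$
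Multiply by $Q_{n-j}$ and sum over $1\le j\le t$. The coefficient of $z_j$ on the left is $4\lambda(2(t-j)+1)$. Hence
$$\lambda\sum_{j=1}^t(\theta_j-\theta_0)=\sum_{j=1}^t(1-r_{n-j})\,y_j .$$
Lemma 7 applies with $u_j=(1-r_{n-j})/n$. As $r_0=1$, we have $p=\frac1n\sum_{k<n}r_k$ and $\sum_ju_j^2=\frac1{n^2}\sum_{k<n}(1-r_k)^2$, where the sums start at $k=0$. It remains to show
$$0\le\sqrt\lambda\sum_{k<n}r_k\le\frac{2\sqrt2}3,\qquad\sum_{k<n}r_k^2\le2\sum_{k<n}r_k.\tag{8}$$

Let $D(\psi)=\sqrt\lambda\sum_{k<n}r_k$. Its derivative is $\sum_{k<n}\cos((2k+1)\psi)=\sin(2n\psi)/(2\sin\psi)$. So
$$D(\psi)=\int_0^{2n\psi}h_n(x)\sin x\,dx,\qquad h_n(x)=\frac1{4n\sin(x/2n)} .$$
The function $h_n$ is positive and decreasing on $(0,n\pi]$. The integrals over successive half periods of $\sin x$ therefore alternate in sign and decrease in size. It follows that $0\le D\le D(\frac\pi{2n})$ on $[0,\frac\pi2]$, and that $D\ge D(\frac\pi n)$ on $[\frac\pi{2n},\frac\pi2]$.

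The Laurent series of the cosecant gives $h_n(x)=\frac1{2x}+\sum_{i\ge1}a_ix^{2i-1}n^{-2i}$ for $0<x<2n\pi$, with all $a_i>0$. Hence
$$D\big(\tfrac\pi{2n}\big)=\int_0^\pi h_n(x)\sin x\,dx$$
decreases with $n$, while
$$D\big(\tfrac\pi n\big)=\int_0^\pi\big(h_n(x)-h_n(x+\pi)\big)\sin x\,dx$$
increases with $n$. For $n=2$ their values are $2\sqrt2/3$ and $2/3$. This proves the first part of (8), and shows that $D\ge2/3$ on $[\frac\pi{2n},\frac\pi2]$.

If $\psi\le\pi/(2n)$, then $r_k\in[0,1]$ for all $k<n$, and the second part of (8) is clear. Otherwise, use the Fourier series $\sum_{k\ge0}\sin^2((2k+1)\psi)/(2k+1)^2=\pi\psi/4$ and the bound $\psi\le\frac\pi2\sqrt\lambda$. They give
$$\sum_{k<n}r_k^2\le\frac{\pi\psi}{4\lambda}\le\frac{\pi^2}{8\sqrt\lambda}<\frac4{3\sqrt\lambda}\le2\sum_{k<n}r_k .\qquad∎$$

For Theorem 3 we normalize $L=1/4$, so that $0<\lambda\le1/4$. We first study (6) without noise and without the factors $\alpha_j$.

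**Lemma 8.** *Let $r_0=1$ and $w_0^\ell=0$, and define*
$$w_k^\ell=\beta_\ell w_{k-1}^\ell-\lambda r_{k-1},\qquad r_k=r_{k-1}+\sum_\ell f_\ell w_k^\ell .$$

*(a) $|r_k|\le\sqrt2$ and $|1-r_k|\le\sqrt2\,\lambda k(k+1)/2$. The sum of $r_k$ over any finite interval of indices is at most $4/\sqrt\lambda$ in absolute value.*

*(b) For $|z|<1$,*
$$\hat r(z):=\sum_{k\ge0}r_kz^k=\frac1{(1-z)(1+\lambda H(z))},\qquad H(z)=\sum_\ell\frac{f_\ell z}{(1-z)(1-\beta_\ell z)} .$$

*(c) If $\ell\ge1$ and $\delta=1-\beta_\ell\le\sqrt\lambda$, then $\sum_{k\ge0}r_k^2\le38m/\delta$.*

*Proof.* (a) Put $r_{-1}=1$ and
$$\mathcal V_k=\lambda r_kr_{k-1}+\sum_\ell f_\ell\frac{1+\beta_\ell}2(w_k^\ell)^2 .$$
We have $\lambda r_k=\beta_\ell w_k^\ell-w_{k+1}^\ell$ for each $\ell$, and $r_{k+1}-r_{k-1}=\sum_\ell f_\ell(w_{k+1}^\ell+w_k^\ell)$. Multiplying these identities gives
$$\mathcal V_{k+1}-\mathcal V_k=-\sum_\ell f_\ell\frac{1-\beta_\ell}2(w_{k+1}^\ell+w_k^\ell)^2\le0 .$$
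So $\mathcal V_k\le\mathcal V_0=\lambda$.

Next, $2r_kr_{k-1}\ge r_k^2-(r_k-r_{k-1})^2$. Since $\sum_\ell f_\ell=1$, we also have $(r_k-r_{k-1})^2\le\sum_\ell f_\ell(w_k^\ell)^2$. Therefore
$$\mathcal V_k\ge\frac\lambda2r_k^2+\frac14(w_k^0)^2 .$$
This gives $|r_k|\le\sqrt2$. As $w_k^0=-\lambda\sum_{i<k}r_i$, it also gives $|\sum_{i<k}r_i|\le2/\sqrt\lambda$, and hence the bound on intervals. Finally $|w_k^\ell|\le\sqrt2\lambda k$, and summing over $k$ bounds $|1-r_k|$.

(b) Take generating functions in the two recursions and eliminate the $w^\ell$.

(c) Let $\Psi=(1+z)\hat r$. Partial fractions give
$$\frac1\Psi=\Big(1-\lambda\sum_i\frac{f_i}{2(1+\beta_i)}\Big)\frac{1-z}{1+z}+\lambda\sum_i\frac{f_i}{2(1+\beta_i)}\,\frac{1+\beta_iz}{1-\beta_iz}.$$
Every term has positive real part in the unit disc. Keeping only the term $i=\ell$,
$$\mathrm{Re}\,\frac1\Psi\ge\frac{\lambda f_\ell\,\delta}{2|1-\beta_\ell z|^2}.$$
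In particular $\mathrm{Re}\,\Psi=|\Psi|^2\,\mathrm{Re}(1/\Psi)>0$.

Suppose that $|1-z|<2\sqrt\lambda$. Then $|1+z|\ge1$ and $|1-\beta_\ell z|\le3\sqrt\lambda$. Hence $|\hat r|^2\le|\Psi|^2\le(36m/\delta)\,\mathrm{Re}\,\Psi$.

Suppose that $|1-z|\ge2\sqrt\lambda$. Since $|1-\beta_iz|\ge|1-z|/2$ for all $i$, we get $|\lambda H|\le1/2$. Hence $|\hat r|^2\le4/|1-z|^2\le1/\lambda$.

In both cases
$$|\hat r|^2\le\frac{36m}\delta\,\mathrm{Re}\,\Psi+\min\Big(\frac1\lambda,\frac4{|1-z|^2}\Big).$$
Average over a circle centered at the origin, and let its radius tend to one. The mean of $\mathrm{Re}\,\Psi$ is $\Psi(0)=1$. The mean of the last term tends to a limit of at most $\frac1\pi\int_0^\infty\min(1/\lambda,\pi^2/\omega^2)\,d\omega=2/\sqrt\lambda\le2/\delta$. Parseval's identity gives the claim. ∎

The next lemma is the key estimate for Theorem 3.

**Lemma 9.** *After $t\le n$ steps of an epoch, $\lambda\sum_{j=1}^t(\theta_j-\theta_0)=\sum_{j=1}^t(1-\rho_j)y_j$ with deterministic numbers $\rho_j$ that satisfy*
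$$\sum_{j=1}^t(1-\rho_j)^2\le t+456\,m\,n\,2^{-m},\qquad\Big|\sum_{j=1}^t\rho_j\Big|\le\frac{5s}{\sqrt\lambda}.$$

*Proof.* Put $\tilde x_j=(j+1)^s(\theta_j-\theta_0)$ and $\tilde v_j^\ell=(j+1)^sv_j^\ell$. Then (6) becomes the time invariant system
$$\tilde v_j^\ell=\beta_\ell\tilde v_{j-1}^\ell-\lambda\tilde x_{j-1}+j^sy_j,\qquad\tilde x_j=\tilde x_{j-1}+\sum_\ell f_\ell\tilde v_j^\ell,$$
with input $j^sy_j$. Its response to the constant input $\lambda$ is $\tilde x_k=1-r_k$, with $r_k$ from Lemma 8. So the coefficient of $y_j$ in $\lambda\tilde x_{j+k-1}$ is $j^s(r_{k-1}-r_k)$. With $k_j=t+1-j$, this gives
$$1-\rho_j=\sum_{k=1}^{k_j}\Big(\frac j{j+k}\Big)^s(r_{k-1}-r_k).$$

Let $N_j$ be an auxiliary random integer with $P(N_j\ge k)=(j/(j+k))^s$ for $k\ge0$. Then $\rho_j=E\,r_{\min(N_j,k_j)}$. We write $\rho_j=\bar\rho_j+e_j$, where $\bar\rho_j=E\,r_{N_j}$.

To realize $N_j$, draw $\eta$ from the gamma distribution with shape $s$ and rate $j$, and let $P(N_j\ge k\mid\eta)=e^{-k\eta}$. We will use $E\eta^2=s(s+1)/j^2$ and $E\eta^{-2}=j^2/((s-1)(s-2))$.

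*The main part.* By Lemma 8(b), $\bar\rho_j=E\,(1+\lambda H(e^{-\eta}))^{-1}$, which lies in $[0,1]$. For $0<z<1$ we have $H(z)\ge z/(2(1-z)^2)$ and $2(1-z)^2+z\ge7/8$. So $(1+\lambda H(e^{-\eta}))^{-1}\le3\eta^2/\lambda$. Hence
$$0\le\bar\rho_j\le\min\Big(1,\frac{4s^2}{\lambda j^2}\Big),\qquad\sum_j\bar\rho_j\le\frac{4s}{\sqrt\lambda}.\tag{9}$$

*The early samples.* We have $E\,N_j(N_j+1)/2=E\sum_{k\ge1}ke^{-k\eta}\le E\eta^{-2}$. By Lemma 8(a),
$$\max\big(|1-\rho_j|,\,|1-\bar\rho_j|\big)\le\frac{2\lambda j^2}{s^2}\le\frac12\qquad\text{for }j\le J:=\frac s{2\sqrt\lambda}.\tag{10}$$

*The remainder.* Given $N_j\ge k_j$, the variable $N_j-k_j$ has the law of $N_{t+1}$. Therefore
$$e_j=\Big(\frac j{t+1}\Big)^sE\big(r_{k_j}-r_{k_j+N_{t+1}}\big).$$
The prefactor is increasing in $j$ and lies in $[0,1]$. Summation by parts with Lemma 8(a) gives the first bound below, and the triangle inequality in $\ell^2$ gives the second:
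$$\Big|\sum_je_j\Big|\le\frac8{\sqrt\lambda},\qquad\sum_je_j^2\le4\sum_{k\ge0}r_k^2 .\tag{11}$$
The second claim of the lemma follows from (9) and (11).

If $t\le J$, the first claim follows from (10). Suppose that $t>J$. Then (9) and (10) give $\sum_j\bar\rho_j\ge\lfloor J\rfloor/2\ge s/(8\sqrt\lambda)$.

Also $n>J$ implies $\sqrt\lambda\ge2/n$. Choose the largest $\ell\in\{1,\dots,m\}$ with $\delta=2^\ell/n\le\sqrt\lambda$. Either $\ell=m$ or $2\delta>\sqrt\lambda$, so $1/\delta\le2/\sqrt\lambda+n2^{-m}$.

Now use $\rho_j^2\le\frac32\bar\rho_j+3e_j^2$, together with (11) and Lemma 8(c):
$$\begin{aligned}
\sum_j(1-\rho_j)^2-t&\le-\frac12\sum_j\bar\rho_j+\frac{16}{\sqrt\lambda}+12\sum_{k\ge0}r_k^2\\
&\le\frac{-s/16+16+912m}{\sqrt\lambda}+456\,m\,n\,2^{-m}.
\end{aligned}$$
The numerator is negative because $s/16=1024m$. ∎

**Proof of Theorem 3.** Let $I$ be the index of the current epoch. Since $n_{i+1}\ge2n_i$, we have $t\le2n_I$, so this epoch is kept. For the same reason, the discarded epochs have total length at most $\epsilon t/4$. Thus
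$$\tilde t:=t'+456M\ge(1-\epsilon/4)t .$$
Lemma 7 applies with $u_j=(1-\rho_j)/\tilde t$ in kept epochs and $u_j=0$ elsewhere.

Consider the excess $456\,m_in_i2^{-m_i}$ in Lemma 9. If $m_i=\log_2n_i$, it equals $456m_i$. Otherwise $m_i=16q$ and $i\ge2$. Then $n_i\le2^qn_{i-1}$ and $2^{-q}\le\epsilon/2$, so the excess is at most
$$7296\,q\,2^{-15q}n_{i-1}\le\epsilon n_{i-1}/4 .$$
The total excess is therefore at most $456M+\epsilon t/4$. Hence
$$\sum_ju_j^2\le\frac{\tilde t+\epsilon t/4}{\tilde t^{\,2}}\le\frac1{(1-\epsilon/4)^2\,t}\le\frac{1+\epsilon}t .$$

Next, $p=(456M+\sum_j\rho_j)/\tilde t$, where the sum runs over kept epochs. Lemma 9 gives $\sqrt\lambda\,|p|=O(M/t)$ with an absolute constant.

It remains to bound $M$. If $I=1$, then $M=1$. Let $I\ge2$, and let $i_0$ be the first kept epoch. Since $m_i\le16\log_2(n_{i+1}/n_i)$, we have $M\le16\log_2(n_{I+1}/n_{i_0})$. From $n_{I-1}<t$ we get $n_{I+1}\le\min(t^4,4^qt)$. Also $n_{i_0}\ge\max(1,\epsilon t/8)$ and $2^q\le4/\epsilon$. So
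$$M\le16\log_2\min(t^4,128/\epsilon^3)=O(\Lambda(t,\epsilon)).\qquad∎$$

For the lower bounds we take $L=1$ and $\theta_0=0$. A *linear scheme* is a pair of real $T\times T$ matrices $(K,C)$, with $K$ strictly upper triangular and $C$ upper triangular. Let $u_t(\lambda)$ be column $t$ of $\lambda(I+\lambda K)^{-1}C$, and let $p_t(\lambda)$ be one minus the sum of its entries. These entries are polynomials of degree at most $T$ that vanish at $\lambda=0$. Only the first $t$ of them can be nonzero.

**Lemma 10.** *Suppose that an algorithm has the guarantee $(\Gamma_t,B)$ at each time $t$ in a set $\mathcal T\subseteq\{1,\dots,T\}$. Take finitely many points $\lambda_a\in(0,1]$ and weights $\nu_a,\tau_a\ge0$. Then*
$$\sum_{t\in\mathcal T}\sum_a(t\Gamma_t\nu_a+B\tau_a)\ \ge\ \inf_{(K,C)}\sum_{t\in\mathcal T}t^2\sum_a\Big(\nu_a\|u_t(\lambda_a)\|^2+\tau_a\lambda_ap_t(\lambda_a)^2\Big).$$

*Proof.* *The instance.* Take one block of $N>3T$ coordinates for each $a$, and let $A=\lambda_aI$ on block $a$. Let $\chi_0,\dots,\chi_T$ be independent standard Gaussian vectors. On block $a$ set
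$$\theta^*=\sqrt{\tau_a/N}\,\chi_0,\qquad\xi_j=\sqrt{\lambda_a\nu_a/N}\,\chi_j .$$
Then $\sigma^2=\sum_a\nu_a$ and $E\|\theta^*\|^2=\sum_a\tau_a$.

Let $O$ be an independent uniformly distributed orthogonal matrix. Run the algorithm on the instance $(O^\top AO,\,O^\top\theta^*,\,O^\top\xi_j)$. Let $x_j,g_j,\hat\theta_t$ be its queries, responses and estimates, each multiplied by $O$. Then $g_j=A(x_j-\theta^*)+\xi_j$. Applying the guarantee conditionally on $(O,\theta^*)$ shows that the left side of the lemma is at least
$$\sum_{t\in\mathcal T}t^2E\|\hat\theta_t-\theta^*\|_A^2 .$$

*New directions are Gaussian.* Condition on the $\chi_j$ and on the seed. The run then reveals $O$ only through a sequence of products $Ox$ and $O^\top g$, each argument being determined by the earlier products. These products reveal $O^\top$ on the span $V$ of the vectors $x_j,g_j,\hat\theta_j$ produced so far. By induction and the invariance of the uniform law, $O$ remains uniform among the orthogonal matrices consistent with them.

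The next query or estimate therefore lies in $V+\mathbb Re$, where $e$ is conditionally uniform on the unit sphere of $V^\perp$. (If it lies in $V$, draw such an $e$ independently.) Take a fresh standard Gaussian vector $\zeta'$, and put
$$\zeta=\Pi_V\zeta'+\|\Pi_{V^\perp}\zeta'\|\,e,$$
where $\Pi$ denotes orthogonal projection. Conditionally on the past, $\zeta$ is standard Gaussian. The new query or estimate lies in $V+\mathbb R\zeta$ almost surely.

In this way we obtain independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{2T}$, independent of the $\chi_j$. By induction, modulo their span,
$$x_j\equiv-\sum_{i<j}K_{ij}g_i,\qquad\hat\theta_t\equiv-\sum_{i\le t}C_{it}g_i$$
for some linear scheme $(K,C)$. The scheme may depend on the whole outcome.

*The error.* Restrict all vectors to block $a$, and put $y_j=\lambda_a\theta^*-\xi_j$. From $g_j=\lambda_ax_j-y_j$ we get $[g_1\cdots g_T](I+\lambda_aK)\equiv-[y_1\cdots y_T]$. Hence, modulo the span of the restricted $\zeta_i$,
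$$\hat\theta_t-\theta^*\equiv-p_t(\lambda_a)\theta^*-\lambda_a^{-1}\sum_ju_t(\lambda_a)_j\,\xi_j .$$

Fix $\delta\in(0,1)$. Let $\mathcal G$ be the event that, on every block, the Gram matrix of the $3T+1$ vectors $\chi_j,\zeta_i$ is at least $(1-\delta)NI$. By the law of large numbers, $P(\mathcal G)\to1$ as $N\to\infty$. On $\mathcal G$, whatever the coefficients are,
$$\|\hat\theta_t-\theta^*\|_A^2\ge(1-\delta)\sum_a\Big(\nu_a\|u_t(\lambda_a)\|^2+\tau_a\lambda_ap_t(\lambda_a)^2\Big).$$
So the left side of the lemma is at least $(1-\delta)P(\mathcal G)$ times the infimum. Let $N\to\infty$ and then $\delta\to0$. ∎

**Proof of Proposition 4.** We apply Lemma 10 with $T=t$ and $\mathcal T=\{t\}$.

Let $n=2t+1$ and $\psi_a=(2a-1)\pi/(2n)$ for $1\le a\le2n$. The formula of Riesz (1914) provides weights $\tau_a>0$ with sum one such that
$$f'(0)=n\sum_a(-1)^{a+1}\tau_af(\psi_a)$$
for every trigonometric polynomial $f$ of degree at most $n$. Take $f(\psi)=\sin\psi\;p_t(\sin^2\psi)$ and $\lambda_a=\sin^2\psi_a>0$. Since $f'(0)=1$, the Cauchy–Schwarz inequality gives $\sum_a\tau_a\lambda_ap_t(\lambda_a)^2\ge n^{-2}$. Lemma 10 with $\nu_a=0$ yields $B\ge t^2/n^2$.

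Next take the single point $\lambda=1$, with $\nu=\Gamma^{-1/2}$ and $\tau=B^{-1/2}$. Since $\|u_t\|^2\ge(1-p_t)^2/t$,
$$t\sqrt\Gamma+\sqrt B\ge t^2\min_p\Big(\frac{\nu(1-p)^2}t+\tau p^2\Big)=\frac{t^2}{t\sqrt\Gamma+\sqrt B}.$$
This is the second claim. ∎

Write $\langle\cdot\rangle$ for the mean over $\phi\in[-\pi,\pi]$, and $\|X\|_{(k)}$ for the sum of the $k$ largest singular values of $X$. Let $P_m(\phi)=\frac1m\big|\sum_{l=0}^{m-1}e^{\mathrm il\phi}\big|^2$ be the Fejér kernel. It satisfies $\langle P_m\cos n\phi\rangle=\max(0,1-n/m)$ for integers $n\ge0$. The following lemma is the core of Theorem 5.

**Lemma 11.** *Let $K,C,\Sigma$ be real $T\times T$ matrices with $K$ nilpotent. For $\lambda=\sin^2(\phi/2)$, put*
$$R(\phi)=\Sigma-\lambda(I+\lambda K)^{-1}C,\qquad\mathcal E=\langle\|R\|_F^2P_m\rangle .$$
*Then for $1\le k\le T$,*
$$\|\Sigma\|_{(k)}\le\big(\sqrt k+2\sqrt{T/m}\big)\sqrt{\mathcal E}.$$

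*Proof.* *A normal form.* The power series $4w/(1-w)^2$ has a compositional inverse without constant term. Substituting $K$ into this inverse gives a real nilpotent matrix $W$ with $K=4W(I-W)^{-2}$. Then
$$I+\lambda K=(I-W)^{-2}(I-2W\cos\phi+W^2).$$
We use the power series identity
$$\sum_{n\ge1}(1-\cos n\phi)\,w^{n-1}=\frac{2\lambda(1+w)}{(1-w)(1-2w\cos\phi+w^2)} .$$
With $Z=\frac12(I-W)^3(I+W)^{-1}C$, it gives
$$R(\phi)=\Sigma-\sum_{n\ge1}(1-\cos n\phi)\,W^{n-1}Z .$$

Let $X=\Sigma-\langle RP_m\rangle$. Jensen's inequality gives $\|\Sigma-X\|_F^2\le\mathcal E$. Moreover,
$$X=\sum_{n\ge1}\min(1,n/m)\,W^{n-1}Z,\qquad(I-W)X=\frac1m\sum_{l=0}^{m-1}W^lZ .$$
For $n\ge1$, the $n$-th Fourier coefficient of $R$ is $\frac12W^{n-1}Z$. So the $n$-th Fourier coefficient of $R(\phi)\sum_{l=0}^{m-1}e^{-\mathrm il\phi}$ is $\frac m2W^{n-1}(I-W)X$. Bessel's inequality gives
$$\sum_{n\ge0}\|W^n(I-W)X\|_F^2\le\frac{4\mathcal E}m .\tag{12}$$

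*The trace identity.* Define
$$Y=\sum_{n\ge0}(W^\top)^nW^n,\qquad G=(I-W)^\top Y(I-W),\qquad F=(I+W)(I-W)^{-1}.$$
The matrix $G$ is positive definite, and the left side of (12) is $\|G^{1/2}X\|_F^2$. Since $GF=(I-W)^\top Y(I+W)$,
$$F^\top G+GF=2(Y-W^\top YW)=2I .$$
Multiply by $G^{-1}$ and take traces. As $F-I$ is nilpotent, we obtain
$$\mathrm{tr}\,G^{-1}=\mathrm{tr}\,F=T .$$

It follows that $\|X\|_{(T)}\le\|G^{-1/2}\|_F\|G^{1/2}X\|_F\le2\sqrt{T\mathcal E/m}$. To finish, use $\|\Sigma\|_{(k)}\le\|X\|_{(T)}+\sqrt k\,\|\Sigma-X\|_F$. ∎

**Proof of Theorem 5.** Let $k=\lfloor\min(T,1/\epsilon)\rfloor$ and $m=\lceil T/k\rceil$. Then $T/k\le m\le2T/k$ and $m\le T$.

Let $\Sigma$ be the upper triangular matrix of ones, and call its $t$-th column $\mathbf 1_t$. Its singular values are well known (see Henzinger et al., 2023). They are
$$\Big(2\sin\frac{(2i-1)\pi}{4T+2}\Big)^{-1}\ge\frac T{\pi i},\qquad1\le i\le T .$$
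So $\|\Sigma\|_{(k)}\ge\frac T\pi\ln k$.

For a linear scheme, let $R$ be the matrix with columns $\rho_t=\mathbf 1_t-t\,u_t(\lambda)$. It has the form required in Lemma 11, with $C\,\mathrm{diag}(1,\dots,T)$ in place of $C$. Since $T/m\le k$, every linear scheme satisfies
$$\mathcal E=\langle\|R\|_F^2P_m\rangle\ge\frac{T^2\ln^2k}{9\pi^2k}.\tag{13}$$

For $1\le a\le2T$, choose
$$\phi_a=\frac{(2a-1)\pi}{4T},\qquad\lambda_a=\sin^2\frac{\phi_a}2,\qquad\nu_a=\frac{P_m(\phi_a)}{2T},\qquad\tau_a=\frac{\nu_a}{\sqrt{B\lambda_a}} .$$
The average over these nodes equals $\langle\cdot\rangle$ for cosine polynomials of degree below $4T$. The function $\|R\|_F^2P_m$ has degree below $3T$. Hence $\sum_a\nu_a=1$ and $\sum_a\nu_a\|R(\phi_a)\|_F^2=\mathcal E$.

We have $P_m\le\min(m,1/(m\lambda))$ and $\sqrt{\lambda_a}\ge(2a-1)/(4T)$. Comparison with an integral gives
$$\Omega:=\sum_a\frac{\nu_a}{\sqrt{\lambda_a}}\le2m\sum_{i\text{ odd}}\frac1i\min\Big(1,\frac{16k^2}{i^2}\Big)\le2m\Big(\frac54+\frac12\ln4k\Big)\le\frac{2T}k(\ln k+4).\tag{14}$$

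Since $u_t$ is supported on the first $t$ entries, $\mathbf 1_t^\top\rho_t=t\,p_t$. Thus $t^2\|u_t\|^2=t-2t\,p_t+\|\rho_t\|^2$. At the point $\lambda_a$, minimizing over $t\,p_t$ gives
$$\begin{aligned}
t^2\big(\nu_a\|u_t\|^2+\tau_a\lambda_ap_t^2\big)&=\nu_a\Big(t+\|\rho_t\|^2-2t\,p_t+\sqrt{\lambda_a/B}\,(t\,p_t)^2\Big)\\
&\ge\nu_a\Big(t+\|\rho_t\|^2-\sqrt{B/\lambda_a}\Big).
\end{aligned}$$
Sum over $a$ and $t$, and apply Lemma 10 with $\mathcal T=\{1,\dots,T\}$. As $B\sum_a\tau_a=\sqrt B\,\Omega$, we get
$$\sum_{t\le T}t(1+\epsilon_t)+T\sqrt B\,\Omega\ \ge\ \sum_{t\le T}t+\inf_{(K,C)}\mathcal E-T\sqrt B\,\Omega .$$
Now use $\sum_tt\,\epsilon_t\le\epsilon T^2\le T^2/k$, together with (13) and (14). The result is
$$\sqrt B\ \ge\ \frac{(\ln k)^2/(9\pi^2)-1}{4(\ln k+4)} .$$
This proves the theorem when $k$ exceeds a suitable absolute constant. For smaller $k$, the quantity $\Lambda(T,\epsilon)\le\ln(k+2)$ is bounded, and Proposition 4 at time $t=1$ gives $B\ge1/9$. ∎
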